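# Optimal Budgeted Second-Order Online Kernel Learning Under Drift Through Cascaded Sketching and Trace-Bounded Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order Online Kernel Learning (OKL) is practical only when it stores few examples and spends little time per round. The FORKS method of Wen et al. runs in time linear in its budget $B$. Its regret bound against a fixed hypothesis is $O(T^{1/4}\log T)$ when the kernel eigenvalues are $O(i^{-\beta})$. We present TRACKS, which uses the same Lipschitz and directional curvature conditions and competes with every sequence of bounded hypotheses. If the eigenvalues are at most $Ri^{-\beta}$ and the sequence has path length $P$, with $1+P\le R\le T$, its regret is
$$\tilde O\Big(R^{\frac1{1+\beta}}(1+P)^{\frac\beta{1+\beta}}+R^{1/3}P^{2/3}+\sqrt{TR}\,B^{-\beta/2}\Big).$$
A matching lower bound holds for every learner that stores $B$ instances and accesses them through the kernel. TRACKS needs no knowledge of $R$, $\beta$ or $P$. It attains this rate in amortized time $\tilde O(B)$ per round if $\beta\ge3$ or $(1+P)B^2\le T$, and $\tilde O(B^2)$ otherwise. In the setting of FORKS, the regret in linear time becomes $\tilde O(1+T^{(2-\beta)/4})$.

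## 1 Introduction

An online learner predicts each example of a stream before seeing its loss, and is judged by its regret against a comparator. In OKL the comparator belongs to a reproducing kernel Hilbert space (RKHS). An exact kernel hypothesis gains one support vector per round, so scalable methods keep only a budget of $B$ examples.

First-order methods have regret of order $\sqrt T$. Second-order methods do better when the loss is curved along its gradient [Hazan et al., 2007], but their budgeted versions have typically needed time quadratic in $B$ [Calandriello et al., 2017a; Li and Liao, 2023]. Wen et al. [2024] proposed FORKS, whose time is linear in $B$. Their Theorem 1 gives regret $O(T^{1/4}\log T)$ under polynomial eigenvalue decay.

That theorem leaves two questions. First, can linear time give the best regret that the budget allows? Second, can the comparator change over time? For changing comparators the optimal rate is known in dimension $d$ [Li et al., 2026], but it contains a factor $d^{1/3}$ and does not transfer to an RKHS.

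This paper treats both questions together. Its contributions are the following.

- We propose TRACKS and bound its regret for every kernel spectrum, budget and comparator path. A cascade of sketches provides rank-$B$ accuracy while rarely computing a rank-$B$ projection.
- We introduce a second-order filter with bounded trace, whose errors are corrected by additive first-order learners. It handles drift without a dimension factor and costs only the square of its dimension per round, amortized and up to logarithms.
- Under polynomial decay, we prove a lower bound that matches jointly in horizon, drift and budget, up to logarithmic factors.

## 2 Notations and Preliminaries

For a positive semidefinite matrix $X$ with eigenvalues $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$, padded with zeros, let
$$\Lambda_j(X)=\sum_{i>j}\lambda_i(X),\qquad N_j(X)=\sum_{i\le j}\sqrt{\lambda_i(X)}.$$
If $X=\Phi^\top\Phi$ or $X=\Phi\Phi^\top$, then $\sqrt{\Lambda_j(X)}$ is the Frobenius distance from $\Phi$ to the matrices of rank at most $j$, and $N_j(X)$ is the Ky Fan norm of $\Phi$. This gives a perturbation fact:

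**(F)** Adding $E$ to $\Phi$ changes $\sqrt{\Lambda_j}$ by at most $\|E\|_F$, and $N_j$ by at most $\sqrt j\,\|E\|_F$.

Fix $\delta\in(0,1)$ and put $\iota=\lceil c_0\ln(2T/\delta)\rceil$ for a large absolute constant $c_0$. We write $a\lesssim b$, or $a=\tilde O(b)$, if $a\le c\,\iota^cb$ for a constant $c$. This constant is absolute, except that it may depend on $\beta$ when polynomial decay is assumed.

### 2.1 Online Kernel Learning

Let $\kappa$ be a kernel with $\kappa(x,x)\le1$ and RKHS $\mathcal H$. The stream $(x_t,\ell_t)_{t\le T}$ is arbitrary, fixed in advance and unknown to the learner. Write $\phi_t=\kappa(x_t,\cdot)$, and let $K$ be the $T\times T$ kernel matrix. At round $t$ the learner receives $x_t$, predicts $\hat y_t\in[-1,1]$ and observes the convex loss $\ell_t$.

For comparators $f_1,\dots,f_T$ in the unit ball of $\mathcal H$, define
$$\mathrm{Reg}_T(f_{1:T})=\sum_{t=1}^T\big[\ell_t(\hat y_t)-\ell_t(f_t(x_t))\big],\qquad P=\sum_{t<T}\|f_{t+1}-f_t\|.$$
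The regret studied for FORKS is the case $P=0$.

A *budget-$B$ learner* retains at most $B$ past instances. It accesses instances only through kernel evaluations among the retained ones and the current one. Its other memory, computation and randomness are unrestricted. When measuring time, we count arithmetic operations and kernel evaluations at unit cost.

### 2.2 Matrix Sketching

The routine $\mathrm{Sketch}(d)$ maintains a span of stored features, which may also be enlarged from outside. It has a threshold $\gamma$, initially $T^{-3}$.

On input $\phi_t$, let $\rho_t$ be the component orthogonal to the current span. The routine stores the instance with probability $\min\{1,\|\rho_t\|^2/\gamma\}$. The *residual* $r_t$ is $0$ if the instance is stored and $\rho_t$ otherwise. After $10\iota^2d$ insertions at one threshold, the threshold is doubled.

## 3 TRACKS: The Proposed Algorithm

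TRACKS (Trace-Regulated Algorithm with Cascaded Kernel Sketches) has a budget parameter $B$ and a rank parameter $k$. Both are powers of two, with $k\le B\le\min\{k^2,T\}$. It also uses $T$, $\delta$ and the curvature constant $\sigma$ of Section 4.

### 3.1 Algorithm Overview

A *window* is a dyadic interval $W\subseteq\{1,\dots,T\}$. Let $L=|W|$ and let $K_W$ be its kernel matrix. Each window has one cascade of sketches, shared by $O(\log^2T)$ copies of a base learner.

A copy forms a raw value $\tilde y_t$ and predicts $\bar y_t$, its clipping to $[-1,1]$. With $\ell'_t$ denoting a subgradient, it then sets
$$g_t=\begin{cases}0&\text{if }\ell_t'(\bar y_t)(\tilde y_t-\bar y_t)<0,\\ \ell_t'(\bar y_t)&\text{otherwise.}\end{cases}\tag{1}$$
The final prediction is a weighted mean over copies.

### 3.2 Cascaded Sketching for Kernel Approximation

Let $d_0$ be the largest power of two not exceeding $\min\{k,\sqrt L\}$. Put $d_i=2^id_0$, and let $h\ge0$ be the largest index with $d_h\le\min\{B,(Lk^2)^{1/3}\}$. Set $\pi_i=\min\{1,k^2/d_i^2\}$. Then
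$$\pi_0=1,\qquad \pi_i\ge1/d_i,\qquad L\pi_i\ge1\qquad(0\le i\le h).\tag{2}$$

Level $i$ runs $\mathrm{Sketch}(2d_i)$, using the span of all instances stored at levels $0,\dots,i$. Every instance is processed by level 0 before the prediction. After the loss is observed, an instance that has been processed by level $i-1$ reaches level $i$ with probability $\pi_i/\pi_{i-1}$, using a fresh coin.

If round $t$ reaches level $i$, let $r_t^i$ be its residual there and let $\omega_t^i=1/\pi_i$. Otherwise set both to zero. Define
$$p_t=\phi_t-r_t^0,\qquad \hat r_t=\sum_{i=1}^h\omega_t^i\,(r_t^{i-1}-r_t^i).$$
We identify $p_t$ with its Gram–Schmidt coordinates in the level-0 span, padded to dimension $D=20\iota^3d_0$. Lemma 1 shows that this dimension suffices with high probability.

The vector $\hat r_t$ estimates $r_t^0$ and lies in the span of the stored instances. Each copy starts from $v=0$ and runs projected gradient descent on the unit ball:
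$$v_{t+1}=\mathrm{Proj}(v_t-\eta_tg_t\hat r_t),\qquad \eta_t=\Big(1+\sum_{s\in W,\,s\le t}\|\hat r_s\|^2\Big)^{-1/2}.\tag{3}$$

### 3.3 Trace-Bounded Filtering

There is one copy for each pair $(\alpha,\mu)$ of powers of two with $1\le\alpha\le\min\{\mu,2D\}$ and $\mu\le30T$. Let $z_t=g_tp_t$. Starting from $w=0$ and $S=0$, the copy computes
$$A_t=\alpha I+S_t,\quad b_t=(A_t+z_tz_t^\top)^{-1}z_t,\quad \tau_t=\langle z_t,b_t\rangle,\quad F_t=I-b_tz_t^\top,$$
$$w_{t+1}=F_tw_t+b_t\,g_t\bar y_t.\tag{4}$$
Thus the filter regresses the copy's own predictions on the features.

To obtain $S_{t+1}$, start from $S=S_t+z_tz_t^\top$. While $\operatorname{tr}S>\mu^2$, apply the *forgetting step*
$$S\leftarrow S-S^2/(4\mu^2).$$

Rounds are grouped into *blocks*. A block closes as soon as the sum of $\tau_t+\|z_t\|^2/\mu^2$ over it reaches 1. An *epoch* consists of $2\alpha\iota$ blocks, after which $w$ and $S$ are reset to zero. Within an epoch, write $G_{t,s}=F_{t-1}\cdots F_s$, with $G_{s,s}=I$.

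### 3.4 Efficient Second-Order Learning Under Drift

A *corrector* receives features $\chi_t$. It holds a score $\theta$, initially $0$, and a step $q$, initially $1$. It outputs $-q\langle\theta,\chi_t\rangle$ and then adds $g_t\chi_t$ to $\theta$. When it is *inspected* and $\|\theta\|\ge6$, it resets $\theta$ to zero and doubles $q$.

Consider a block $J$ with first round $a$. Let $\mu_J=\alpha$ if $J$ opens an epoch, and $\mu_J=\mu$ otherwise. For $t\ge a$ in the same epoch, define $H_{J,t}:\mathbb R^D\times\mathbb R^J\to\mathbb R^D$ by
$$H_{J,t}(\Delta,e)=\mu_J^{-1}G_{t,a}\Delta+\sum_{s\in J,\ s<t}G_{t,s+1}b_se_s.$$
This is the response of the filter to a jump at round $a$ and to measurement errors during $J$. It depends only on rounds before $t$. The block starts two correctors:

- The *block corrector* has $\chi_t=H_{J,t}^\top p_t$ and lives until the epoch ends.
- The *local corrector* has $\chi_t=(p_t/\mu,\ A_a^{-1/2}G_{t,a}^\top p_t)$ and lives until $J$ closes.

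The two correctors of the current block are inspected after every round. Older correctors are inspected only when the current local corrector doubles its step or the current block closes. We call this a *full inspection*. The raw value is
$$\tilde y_t=\langle w_t,p_t\rangle+\langle v_t,r_t^0\rangle+(\text{sum of the outputs of the live correctors}).\tag{5}$$

A copy is switched off, and then predicts 0, if some step $q$ exceeds $4L$. It is also switched off if its number of blocks plus forgetting steps exceeds $300\iota\sqrt L$.

**Algorithm 1: TRACKS.** Give each copy initial weight 1. At round $t$, use the windows containing $t$.

1. Pass $x_t$ to level 0 of each window, and compute each copy's prediction $\bar y_t$ from (5).
2. Predict the weighted mean $\hat y_t$ of these values, and observe $\ell_t$.
3. Multiply the weight of each of these copies by $1+\frac\sigma4\ell_t'(\hat y_t)(\hat y_t-\bar y_t)$.
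4. Run the remaining levels of each cascade.
5. In each copy, update the scores, $v$, $w$ and $S$. Then perform any inspections and block or epoch changes that are due.

### 3.5 Complexity Analysis of TRACKS

Level $i$ costs about $d_i^2$ per visit and is visited in a fraction $\pi_i$ of the rounds. Between full inspections, all old correctors can be updated together. Appendix B.2 gives the details.

**Proposition 1.** *Under Assumption 1 below, with probability at least $1-\delta$, TRACKS stores $\tilde O(B)$ instances and $\tilde O(B^2+k^3)$ numbers, and takes total time $\tilde O(Tk^2)$.*

For $k=\Theta(\sqrt B)$, the amortized time per round is therefore $\tilde O(B)$.

## 4 Regret Analysis

We use the two loss conditions of Wen et al. [2024], and need them only on the prediction range.

**Assumption 1 (Lipschitz Continuity).** $|\ell_t'(y)|\le1$ for $y\in[-1,1]$.

**Assumption 2 (Directional Curvature).** For some $\sigma\in(0,1]$ and all $y,u\in[-1,1]$,
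$$\ell_t(u)\ge\ell_t(y)+\ell_t'(y)(u-y)+\tfrac\sigma2\big(\ell_t'(y)(u-y)\big)^2.$$

A general norm bound $U$ and constants $L_{\rm Lip},L_{\rm Cur}$ reduce to this case by rescaling. One takes $\sigma=\min\{1,L_{\rm Cur}L_{\rm Lip}U\}$, replaces $P$ by $P/U$ and multiplies the regret by $L_{\rm Lip}U$. Define
$$\Psi(X,P)=\min_{j\ge1}\Big\{(1+P)j+\sqrt{(1+P)\Lambda_j(X)}+\big(P\,N_j(X)\big)^{2/3}\Big\}.$$

**Theorem 1 (Regret Bound of TRACKS).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the bounds of Proposition 1 hold and every comparator sequence satisfies*
$$\sigma\,\mathrm{Reg}_T(f_{1:T})\lesssim\Psi(K,P)+\sqrt{\frac{T\Lambda_B(K)}B}+\frac{\Lambda_k(K)}k+\max_{k\le d\le B}\frac dk\sqrt{(1+P)\Lambda_d(K)}.$$

*Proof sketch.* We split time into windows of path length at most 1. Within a window, the gap between the comparator and the filter is a linear function of the comparator's movements and the measurement errors. The trace bound gives every corrector constant gradient energy, so the correctors cancel this gap at a cost proportional to the norms of those disturbances. Curvature absorbs the measurement errors, and $N_j$ controls the number of forgetting steps. The full proof is in Appendix C.1.

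For polynomial decay, set
$$\mathcal R=R^{\frac1{1+\beta}}(1+P)^{\frac\beta{1+\beta}}+R^{1/3}P^{2/3}+\sqrt{TR}\,B^{-\beta/2}.$$

**Corollary 1.** *Suppose $\lambda_i(K)\le Ri^{-\beta}$ for all $i$, where $\beta>1$ and $1+P\le R\le T$. Then Theorem 1 gives $\sigma\,\mathrm{Reg}_T\lesssim\mathcal R$ in each of the following cases.*

1. *$k$ is the least power of two with $k^2\ge B$, and either $\beta\ge3$ or $(1+P)B^2\le T$. The amortized time is $\tilde O(B)$.*
2. *$k=B$. The amortized time is $\tilde O(B^2)$.*

**Theorem 2 (Lower Bound).** *Let $\beta>1$, $B\ge1$, $P\ge0$ and $1+P\le R\le T$. Take the linear kernel on the unit ball of $\mathbb R^T$ and the losses*
$$\ell_t(u)=\tfrac13|u-y_t|+\tfrac16(u-y_t)^2,\qquad y_t\in[-1,1],$$
*which satisfy both assumptions with $\sigma=1/3$. For every budget-$B$ learner, there are a stream with $\lambda_i(K)\le Ri^{-\beta}$ and comparators of path length at most $P$ such that $\mathbb E\,\mathrm{Reg}_T\ge c_\beta\mathcal R$. The constant $c_\beta>0$ depends only on $\beta$.*

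**Remark 1 (Minimax rate).** To meet an exact budget, run TRACKS with $\delta=1/T$ and with $B$ divided by a polylogarithmic factor, and predict 0 if storage overflows. If $B$ is smaller than that factor, always predict 0, which has regret at most $\sqrt{T\operatorname{tr}K}\lesssim\mathcal R$. Hence, for fixed $\sigma\le1/3$, the minimax regret of budget-$B$ learners is $\tilde\Theta(\mathcal R)$.

**Remark 2 (Comparison with FORKS).** The analysis of FORKS takes $P=0$ and $R=O(1)$. Its bound contains $\sqrt{(1+\epsilon)B}$, where $\sqrt\epsilon\ge2\sqrt T\,s_m/s_p$ and the sketch sizes satisfy $1\le s_m<s_p<B$. With the regularization constant fixed as in that paper, the bound is at least of order $\sqrt B+\sqrt{T/B}\ge T^{1/4}$.

For every $B\le\sqrt T$, Corollary 1 gives $\tilde O(1+\sqrt T B^{-\beta/2})$ in linear time. At $B=\Theta(\sqrt T)$ this is $\tilde O(1+T^{(2-\beta)/4})$. The exponent improves for every $\beta>1$, and the regret is polylogarithmic for $\beta\ge2$.

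**Remark 3 (Normalized kernels).** When $\kappa(x,x)=1$, the natural scale is $R=\Theta(T)$. For $\beta\ge2$ and $P\ge1$, a budget of order $(T/P)^{4/(3\beta)}$ gives regret $\tilde O(T^{1/3}P^{2/3})$, which is the optimal rate for tracking a single scalar. Theorem 2 shows that this budget is necessary up to logarithms. For $\beta<2$, the first term of $\mathcal R$ dominates the second.

## 5 Conclusion

TRACKS attains, up to logarithmic factors, the minimax regret of budgeted OKL with curved Lipschitz losses, jointly in the horizon, the polynomial decay rate, the drift and the budget. It does so in amortized linear time except when $\beta<3$ and $(1+P)B^2>T$, where linear time remains open. The budget lower bound uses a nonsmooth loss and kernel-only access, so it makes no claim about smooth losses or explicit random features. We have not optimized logarithmic factors or numerical storage, and we report no experiments.

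## A Related Work

**Second-order online kernel learning.** Calandriello et al. [2017a; 2017b] kernelized and sketched the Online Newton Step. For the squared loss and $R=\Theta(T)$, Jézéquel et al. [2019] reach the static rate $T^{1/(1+\beta)}$ with a dictionary of size $T^{2\beta/(\beta^2-1)}$. Li and Liao [2023] reach it in time $T^{2(1+5\beta)/(\beta(1+\beta))}$ per round for $\beta\ge10$. The case $P=0$ of Corollary 1 needs amortized time $\tilde O(T^{2/(1+\beta)})$ for $\beta\ge3$.

**Changing comparators.** Path length as a measure of drift for gradient descent appears in Zinkevich [2003]. Baby and Wang [2021] obtained $T^{1/3}P^{2/3}$ for exp-concave losses in fixed dimension. Li et al. [2026] proved the optimal rate $\tilde\Theta(d+d^{1/3}T^{1/3}P^{2/3})$ in its curved regime, with a proper learner. Since $N_d(K)\le\sqrt{dT}$, the quantity $\Psi$ recovers this rate when $K$ has rank $d$ and $P\le T/d^2$, although TRACKS is improper. Earlier kernel results use compressed gradient descent [Bedi et al., 2019], restarts [Raj et al., 2020; Baby et al., 2021], or discounting on a fixed subspace [Rokhlin and Karapetyants, 2026].

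**Borrowed techniques.** Sampling by squared residual is due to Deshpande et al. [2006], with an online form by Bhaskara et al. [2019]. Our analysis of it follows online leverage-score arguments [Cohen et al., 2016]. The estimator $\hat r_t$ is a multilevel Monte Carlo estimator [Giles, 2008].

Lemma 4 is a classical energy inequality for least-squares filters [Hassibi et al., 1999], and examining a filter's response to jumps goes back to Willsky and Jones [1976]. Adding learners and the gradient rule (1) follow Cutkosky [2019; 2020]. The dyadic aggregation follows Hazan and Seshadhri [2009] and Daniely et al. [2015].

The lower bound combines the standard construction with signs over coordinates and time blocks, as in Li et al. [2026], with the orthogonal-instance obstruction of Dekel et al. [2005].

## B Omitted Details for Section 3

### B.1 Guarantees of the Cascaded Sketch

We use three martingale inequalities. Each holds at all times simultaneously, except with probability at most $2Te^{-\iota/4}$.

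- **(M1)** For adapted $X_t\in[0,c]$, we have $\sum X_t\le2\sum\mathbb E_{t-1}X_t+c\iota$.
- **(M2)** For adapted matrices $0\preceq X_t\preceq I$ of dimension at most $T$, we have $\sum\mathbb E_{t-1}X_t\preceq2\sum X_t+\frac\iota2I$.
- **(M3)** A Hilbert-space martingale starting at 0, with increments of norm at most $c$ and total conditional variance at most $c^2$, has norm at most $c\iota$.

The first two follow from Ville's inequality for the supermartingales $\exp\sum(X_t-2\mathbb E_{t-1}X_t)/c$ and $\operatorname{tr}\exp\sum(\frac12\mathbb E_{t-1}X_t-X_t)$. The latter is a supermartingale by Lieb's theorem, as in Tropp [2011], since $\log\mathbb Ee^{-X}\preceq-\frac12\mathbb EX$. The third follows from the Bennett inequality of Pinelis [1994].

All features lie in a fixed space of dimension at most $T$. We apply these inequalities $T^{O(1)}$ times, so all applications hold together with probability at least $1-\delta$. The upper-bound proofs take place on this event.

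**Lemma 1.** *Let $K'$ be the kernel matrix of the inputs to $\mathrm{Sketch}(d)$, and let $\gamma^*=2\Lambda_d(K')/d+T^{-3}$. The routine stores at most $10\iota^3d$ instances, and*
$$\sum_tr_tr_t^\top\preceq\iota\gamma^*I,\qquad\sum_t\|r_t\|^2\le4\iota^2d\gamma^*.$$

*Proof.* Let $\gamma_t$ be the threshold and $c_t$ the storing probability at input $t$. Let $\bar\rho_t=\rho_t/\|\rho_t\|$, or $0$ if $\rho_t=0$. The vectors $\bar\rho_t$ of stored inputs are orthonormal, so (M2) gives $\sum c_t\bar\rho_t\bar\rho_t^\top\preceq\iota I$. A nonzero residual has $\|r_t\|^2=\gamma_tc_t$. Hence
$$\sum_{s\le t}r_sr_s^\top\preceq\iota\gamma_tI.\tag{6}$$

Fix $\gamma\ge\max\{\Lambda_d(K')/d,T^{-3}\}$ and an input with $\gamma_t\le\gamma$. Put $C_t=\gamma I+\sum_{s<t}\phi_s\phi_s^\top$, summing over earlier inputs. Since $\bar\rho_t\perp\phi_s-r_s$ for $s<t$, (6) gives $\bar\rho_t^\top C_t\bar\rho_t\le2\iota\gamma$. By Cauchy–Schwarz,
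$$\|\rho_t\|^2=\langle\bar\rho_t,\phi_t\rangle^2\le2\iota\gamma\,\phi_t^\top C_t^{-1}\phi_t.$$
Using $\min\{1,x\}\le2\ln(1+x)$ and telescoping determinants,
$$\sum_{t:\gamma_t\le\gamma}\min\Big\{1,\frac{\|\rho_t\|^2}\gamma\Big\}\le4\iota\ln\det\Big(I+\frac{K'}\gamma\Big)\le4\iota\big(d\ln(1+T^4)+d\big)\le4\iota^2d.\tag{7}$$

By (M1), a threshold that is at least $\Lambda_d(K')/d$ sees at most $8\iota^2d+\iota$ insertions, so it is never doubled. Thus $\gamma_t\le\gamma^*$ throughout, and at most $\iota$ thresholds occur. The claims follow from (6) and from (7) with $\gamma=\gamma^*$, since $\|r_t\|^2\le\min\{\gamma^*,\|\rho_t\|^2\}$. ∎

For a window $W$, let $P_W$ be the comparator's path length inside $W$, and put
$$V=1+\max_{0\le i\le h}\sqrt{\Lambda_{d_i}(K_W)/\pi_i}.$$

**Lemma 2.** *Level $i$ stores $\tilde O(d_i)$ instances and is reached $\tilde O(L\pi_i)$ times. Moreover, for all comparators with $P_W\le1$,*
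$$\sum_{t\in W}\|\omega_t^ir_t^i\|^2\lesssim V^2,\qquad\sum_{t\in W}\langle f_t,\omega_t^ir_t^i\rangle^2\lesssim\frac{\Lambda_{d_i}(K_W)}{\pi_id_i}+\frac1{\pi_i^2T^3}.$$

*Proof.* Rounds reach level $i$ independently with probability $\pi_i$. The two counts follow from Lemma 1, (M1) and (2).

Write $\Lambda=\Lambda_{d_i}(K_W)$. The squared distances of the window's features from their best $d_i$-dimensional subspace sum to $\Lambda$. Enlarge that subspace by the $d_i$ farthest features. Every remaining squared distance is then at most $\Lambda/d_i$. By (M1) and (2), the kernel matrix $K'$ of the inputs to level $i$ satisfies
$$\Lambda_{2d_i}(K')\le(2\pi_i+\iota/d_i)\Lambda\lesssim\pi_i\Lambda.$$

Apply Lemma 1 and multiply by $\pi_i^{-2}$. Since $d_i/\pi_i^2\le T^3$, this proves the first bound, and the second for a fixed unit vector. For general comparators, write $f_t$ as the first comparator plus its increments and use the triangle inequality in $\mathbb R^W$. This loses a factor $(1+P_W)^2\le4$. ∎

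### B.2 Implementation and Proof of Proposition 1

**The cascade.** Level $i$ keeps a Cholesky factor for a basis of its span. A visit costs $\tilde O(d_i^2)$, so all visits cost $\tilde O(L\pi_id_i^2)=\tilde O(Lk^2)$. There are $\tilde O(d_h)$ insertions. Each costs $\tilde O(d_h^2)$ over all levels, and $d_h^3\le Lk^2$.

**The vector $v_t$.** Store its coefficients on the retained instances. Evaluating $v_t(x_t)$ costs $\tilde O(B)\le\tilde O(k^2)$. To compute $\langle v_t,p_t\rangle$ and the norm needed in (3), it suffices to know the values of $v_t$ on the instances stored at the levels reached in round $t$.

For each level $i$, keep a snapshot of $v$ from the end of its last visit, with its values on levels $0,\dots,i$. The current $v$ is a known multiple of this snapshot plus a combination of instances from lower levels. Refreshing the values therefore costs $\tilde O(d_i^2+B)$. At an insertion, refresh all snapshots at cost $\tilde O(d_h^2)$.

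**The filter and current correctors.** Rank-one updates maintain $A_t^{-1}$, $G_{t,a}$, $w_t$ and the local corrector in time $O(D^2)$. The local corrector needs only inner products, so no matrix square root is computed. A forgetting step costs $O(D^3)$.

Represent a block corrector by $\Sigma=H_{J,t}H_{J,t}^\top$, $\bar\theta=H_{J,t}\theta$ and $\|\theta\|^2$. Its output is $-q\langle\bar\theta,p_t\rangle$. In round $t$, the number $\|\theta\|^2$ increases by $2\langle\bar\theta,z_t\rangle+z_t^\top\Sigma z_t$, and
$$\bar\theta\leftarrow F_t(\bar\theta+\Sigma z_t),\qquad\Sigma\leftarrow F_t\Sigma F_t^\top+\mathbf 1\{t\in J\}\,b_tb_t^\top.$$
These updates cost $O(D^2)$.

**Old correctors.** For closed blocks, the last two updates are linear and do not depend on $J$. Between full inspections we therefore update only $\sum_Jq_J\bar\theta_J$ and $\sum_Jq_J\Sigma_J$.

Let $c$ be the round following a closed block $J$, and save the block's representation at that round. Its later score has the form $\theta_J^0+H_{J,c}^\top\zeta_J$. Here $\theta_J^0$ is the saved score, $\zeta_J$ accumulates $G_{t,c}^\top z_t$, and both are zeroed at a doubling. The norm of the score is computable from $\zeta_J$ in time $O(D^2)$.

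At a full inspection, take the sum of $G_{t,a}^\top z_t$ since the previous one, where $a$ starts the current block. Multiplying it successively by the transposed transition matrices of the preceding blocks gives the increments of all $\zeta_J$. An epoch has at most $4D\iota$ blocks, so this costs $\tilde O(D^3)$.

When an old corrector doubles, correcting the two sums requires $G_{t,c}$. We store products of block transition matrices over dyadic ranges of blocks, so this also costs $\tilde O(D^3)$.

**Totals.** The switch-off rule allows $\tilde O(\sqrt L)$ blocks, forgetting steps and doublings. Since $D\lesssim\min\{k,\sqrt L\}$, the filter and correctors take time $\tilde O(LD^2+\sqrt LD^3)=\tilde O(Lk^2)$ and space $\tilde O(k^3)$. The cascade takes space $\tilde O(B^2)$. Each round belongs to $O(\log T)$ windows, which proves the proposition. ∎

## C Omitted Proofs for Section 4

### C.1 Proof of Theorem 1

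Until the last step, fix a window $W$ and comparators with $P_W\le1$. Sums over $t$ run over $W$.

**Lemma 3 (Residual part).** *Every copy that is not switched off satisfies*
$$\sum_tg_t\langle v_t-f_t,r_t^0\rangle\lesssim V+\sqrt{L\Lambda_B(K_W)/B}.$$

*Proof.* The definition of $\hat r_t$ gives
$$r_t^0=\hat r_t+\sum_{i=1}^h(\omega_t^{i-1}-\omega_t^i)r_t^{i-1}+\omega_t^hr_t^h.$$
We bound the three contributions in turn.

For the first, (3) implies
$$g_t\langle v_t-f_t,\hat r_t\rangle\le\frac{\|v_t-f_t\|^2-\|v_{t+1}-f_t\|^2}{2\eta_t}+\frac{\eta_t}2\|\hat r_t\|^2.$$
Replacing $f_t$ by $f_{t+1}$ changes a squared distance by at most $4\|f_{t+1}-f_t\|$. Summing gives at most $5(1+\sum\|\hat r_t\|^2)^{1/2}$. This is $\tilde O(V)$ by Lemma 2, since $\omega_t^i\le4\omega_t^{i-1}$.

For the second, the vectors $g_t(\omega_t^{i-1}-\omega_t^i)r_t^{i-1}$ are martingale differences for each $i$. Indeed, $g_t$, $v_t$ and $r_t^{i-1}$ are determined before the coin for level $i$ is drawn, where we set $g_t=0$ after a switch-off. Their norms are at most $3\|\omega_t^{i-1}r_t^{i-1}\|$.

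Stop this martingale just before the deterministic energy bound of Lemma 2 would be exceeded, and apply (M3). All its partial sums have norm $\tilde O(V)$. The same argument bounds the sum of its inner products with $v_t$. By Abel summation, the sum of its inner products with $f_t$ is at most $1+P_W$ times the largest partial-sum norm in absolute value.

For the third, $v_t\perp r_t^h$. Cauchy–Schwarz over the $\tilde O(L\pi_h)$ rounds that reach level $h$, together with Lemma 2, gives $\tilde O(1+\sqrt{L\Lambda_{d_h}(K_W)/d_h})$. This suffices if $d_h=B$. Otherwise $8d_h^3>Lk^2$, so $L/d_h\le8/\pi_h$ and the bound is $\tilde O(V)$. ∎

The next three lemmas are deterministic and ignore the switch-off rule. Let $Z=\sum_tp_tp_t^\top$.

A forgetting step is applied only when $\operatorname{tr}S\le\mu^2+1\le2\mu^2$, so $0\preceq S\preceq Z$ always. Within an epoch, $A_{t+1}\preceq A_t+z_tz_t^\top$. Since $\alpha\ge1\ge\|z_t\|$, we have $\tau_t\le1/2$ and $z_t^\top A_t^{-1}z_t\le2\tau_t$. Every block therefore satisfies
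$$\sum_{t\in J}\big(\tau_t+\|z_t\|^2/\mu^2\big)\le5/2.\tag{8}$$

**Lemma 4 (Energy inequality).** *If $\xi_{t+1}=F_t\xi_t+b_te_t$ from round $s$ onward within an epoch, then, before any reset,*
$$\|\xi_t\|_{A_t}^2+\frac12\sum_{s\le i<t}(e_i-\langle z_i,\xi_i\rangle)^2\le\|\xi_s\|_{A_s}^2+\sum_{s\le i<t}e_i^2.$$

*Proof.* Expanding $\xi_{t+1}=\xi_t+b_t(e_t-\langle z_t,\xi_t\rangle)$ gives
$$\|\xi_{t+1}\|^2_{A_t+z_tz_t^\top}=\|\xi_t\|_{A_t}^2+e_t^2-(1-\tau_t)(e_t-\langle z_t,\xi_t\rangle)^2.$$
Sum this identity, using $\tau_t\le1/2$ and $A_{t+1}\preceq A_t+z_tz_t^\top$. ∎

Call a copy *$j$-admissible* if $j\le\alpha$ and $2\Lambda_j(Z)\le\alpha^2$.

**Lemma 5 (Counting blocks).** *If a $j$-admissible copy has $n$ blocks and $M$ forgetting steps, then*
$$n+M\le3\alpha\iota+50N_j(Z)^2/\mu^2.$$

*Proof.* Let $S^{(1)},\dots,S^{(M)}$ be the matrices to which forgetting is applied. The total amount removed is at most the total amount added, so $\sum_l(S^{(l)})^2\preceq4\mu^2Z$.

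Let $\psi_i$ be the eigenvectors of $Z$. Since $S^{(l)}\preceq Z$ and $\operatorname{tr}S^{(l)}>\mu^2$, we have $\sum_{i\le j}\psi_i^\top S^{(l)}\psi_i\ge\mu^2-\Lambda_j(Z)\ge\mu^2/2$. By Cauchy–Schwarz,
$$\frac{M\mu^2}2\le\sum_{i\le j}\Big(M\sum_l\|S^{(l)}\psi_i\|^2\Big)^{1/2}\le2\mu\sqrt M\,N_j(Z).$$
Thus $M\le16N_j(Z)^2/\mu^2$.

Adding $z_tz_t^\top$ raises $\ln\det A$ by at least $\tau_t$. A forgetting step multiplies each eigenvalue $\alpha+s$ of $A$ by at least $1-s/(4\mu^2)$. It therefore lowers $\ln\det A$ by at most $\operatorname{tr}S/(2\mu^2)\le1$. Also,
$$\ln\det(I+S/\alpha)\le j\ln(1+T)+\Lambda_j(Z)/\alpha\le\alpha\iota.$$

Consequently an epoch has at most $\alpha\iota+X$ closed blocks, where $X$ is its number of forgetting steps plus its sum of $\|z_t\|^2/\mu^2$. A complete epoch has $2\alpha\iota$ blocks, and hence at most $2X$. Summing over epochs gives
$$n\le2\alpha\iota+2M+2\operatorname{tr}Z/\mu^2.$$
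Finally, $\operatorname{tr}Z\le N_j(Z)^2+\mu^2/2$. ∎

**Lemma 6 (Correctors).** *In a $j$-admissible copy, every corrector has step $q\le4L$. At all times, its cumulative loss $\sum g_t\cdot(\text{output})$ is at most 5, and $\|\sum g_t\chi_t\|=O(\iota)$, where both sums start at its birth.*

*Proof.* **Gradient energy.** We first show that $\sum\|g_t\chi_t\|^2\le10$. Let $O_s=\sum_{t\ge s}G_{t,s}^\top z_tz_t^\top G_{t,s}$, summed to the end of the epoch.

Lemma 4 with $e=0$ gives $O_s\preceq2A_s$ and $\|A_t^{1/2}G_{t,s}A_s^{-1/2}\|\le1$. Applied to $\xi_t=u-G_{t,s}u$ and $e_t=\langle z_t,u\rangle$, for arbitrary $u$, it gives $O_s\preceq2Z$.

Use $O_a\preceq2A_a$ on the top $j$ eigenvectors of $Z$, and $O_a\preceq2Z$ on the others. For the first round $a$ of a block $J$,
$$\operatorname{tr}O_a\le2\big(\alpha j+\operatorname{tr}S_a+\Lambda_j(Z)\big)\le5\mu_J^2,$$
because $S_a=0$ when $J$ opens an epoch. By (8), the block corrector's energy is
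$$\mu_J^{-2}\operatorname{tr}O_a+\sum_{s\in J}b_s^\top O_{s+1}b_s\le5+2\sum_{s\in J}\tau_s\le10.$$
The local corrector's energy is at most $\sum_{t\in J}(\|z_t\|^2/\mu^2+z_t^\top A_t^{-1}z_t)\le5$.

**Losses and steps.** A phase with constant step $q$ and final score $\theta$ has loss $\frac q2(\sum\|g_t\chi_t\|^2-\|\theta\|^2)$. This is at most $-13q$ if the phase ends with a doubling, and at most $5q$ in any case. A corrector with current step $q$ thus has cumulative loss at most $13-8q\le5$.

Rule (1) gives $g_t\tilde y_t\ge g_t\bar y_t\ge-1$. Lemma 4 applied to (4) gives $\sum_t|\langle w_t,z_t\rangle|\le3L$. Also $|\langle v_t,r_t^0\rangle|\le1$, and there are at most $2L$ correctors. Multiply (5) by $g_t$ and sum up to any round. This yields
$$-L\le4L+5(2L-1)+13-8q,$$
so $q\le4L$.

**Scores.** A corrector inspected every round has score norm at most $6+\sqrt{10}<10$.

Now let $J$ be closed, and let $a$ start the current block. The rounds since the last full inspection are those of the local corrector's current phase. Over these rounds, the score of $J$ changes by $(A_a^{1/2}H_{J,a})^\top$ times the second component of the local score.

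At the start of $J$ we have $\|A\|\le2\mu_J^2$, so Lemma 4 gives $\|A_a^{1/2}H_{J,a}\|\le\sqrt2$. Hence the score norm of $J$ never exceeds $6+10\sqrt2$. Each corrector has at most $1+\log_2(4L)$ phases, which proves the last claim. ∎

**Lemma 7 (One window).** *Some copy of $W$ satisfies*
$$\sigma\sum_t\big[\ell_t(\bar y_t)-\ell_t(f_t(x_t))\big]\lesssim\Psi(K_W,P_W)+V+\frac{\Lambda_{d_0}(K_W)}{d_0}+\sqrt{\frac{L\Lambda_B(K_W)}B}.$$

*Proof.* **Choosing the copy.** The matrix $Z$ is common to all copies of $W$. Put $m=\Psi(Z,P_W)$. Taking $j=1$ shows that $1\le m\le5\sqrt L$. Since $\sum\|\phi_t-p_t\|^2\lesssim V^2$, fact (F) and the inequality $(jV^2)^{1/3}\le j+V$ give
$$m\lesssim\Psi(K_W,P_W)+V.\tag{9}$$

Let $j$ attain the minimum defining $m$, and put $s=\max\{j,\sqrt{2\Lambda_j(Z)}\}\le\sqrt2m$. If $s>D$, replace both $j$ and $s$ by $D$, noting that $\Lambda_D(Z)=0$ and $N_D(Z)\le N_j(Z)+\sqrt{D\Lambda_j(Z)}$. In either case we now have
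$$s\le\min\{D,\sqrt2m\},\qquad (P_WN_j(Z))^{2/3}\le3m.$$

Round $s$ up to a power of two $\alpha$. Round $\max\{\alpha,N_j(Z)/\sqrt m\}$ up to a power of two $\mu$. Since $N_j(Z)\le L$, this pair belongs to the grid, and its copy is $j$-admissible. With Lemma 5,
$$\alpha\le3m,\qquad\mu P_W=O(m),\qquad n+M\le59\iota m\le300\iota\sqrt L.\tag{10}$$
By (10) and Lemma 6, this copy is never switched off.

**Linearizing.** Put $\varepsilon_t=g_t(f_t(x_t)-\bar y_t)$. Then
$$\ell_t(\bar y_t)-\ell_t(f_t(x_t))\le g_t(\tilde y_t-f_t(x_t))-\tfrac\sigma2\varepsilon_t^2.\tag{11}$$
In the first case of (1), this holds because $\bar y_t$ is an endpoint minimizing $\ell_t$ on $[-1,1]$. In the second, it follows from Assumption 2 and $g_t\bar y_t\le g_t\tilde y_t$.

Let $u_t\in\mathbb R^D$ be the coordinates of the projection of $f_t$ onto the final level-0 span. These vectors have norm at most 1 and path length at most $P_W$. Moreover,
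$$f_t(x_t)=\langle u_t,p_t\rangle+o_t,\qquad o_t=\langle f_t,r_t^0\rangle.$$
Let $\bar u_t$ be the value of $u$ at the start of the block containing $t$. By (5) and Lemma 6,
$$\sum_tg_t(\tilde y_t-f_t(x_t))\le10n-\sum_t\langle z_t,u_t-\bar u_t\rangle-\sum_t\langle z_t,\bar u_t-w_t\rangle+\sum_tg_t\langle v_t-f_t,r_t^0\rangle.\tag{12}$$

**Movement inside blocks.** Lemma 6 for the local correctors shows that partial sums of $z_t$ within a block have norm $O(\iota\mu)$. By Abel summation, the first sum on the right of (12) is $O(\iota\mu P_W)$ in absolute value.

**The filter error.** Define
$$e_t=\langle\bar u_t,z_t\rangle-g_t\bar y_t=\langle\bar u_t-u_t,z_t\rangle+\varepsilon_t-g_to_t.$$
By (4), $\bar u_t-w_{t+1}=F_t(\bar u_t-w_t)+b_te_t$.

Let $\Delta_J$ be the jump of $\bar u$ at the start of $J$, or the value of $\bar u$ itself if $J$ opens an epoch. Put $\nu_J=(\mu_J\Delta_J,(e_s)_{s\in J})$. Unrolling the recursion gives
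$$\bar u_t-w_t=\sum_JH_{J,t}\nu_J,$$
where the sum is over the blocks of the current epoch that have begun. Lemma 6 for the block correctors now bounds the second sum in (12) by $O(\iota)\sum_J\|\nu_J\|$ in absolute value.

There are at most $1+n/(2\alpha\iota)$ epochs, so $\sum_J\mu_J\|\Delta_J\|\le\alpha+n+\mu P_W$. By (8), the terms $\langle\bar u_t-u_t,z_t\rangle$ contribute at most $2\mu P_W$ to $\sum_J\|\nu_J\|$. Applying Cauchy–Schwarz over blocks to the remaining terms,
$$\sum_J\|\nu_J\|\le\alpha+n+3\mu P_W+\sqrt n\,(\|\varepsilon\|_2+\|o\|_2).$$

**Combining the bounds.** The curvature term in (11) absorbs $\|\varepsilon\|_2$:
$$O(\iota)\sqrt n\,\|\varepsilon\|_2-\tfrac\sigma2\|\varepsilon\|_2^2\le O(\iota^2n/\sigma).$$
By Lemma 2, $\sqrt n\,\|o\|_2\le n+\|o\|_2^2\lesssim n+\Lambda_{d_0}(K_W)/d_0$. Lemma 3 bounds the last sum in (12). The claim follows from (9) and (10). ∎

**Simplifying the window bound.** Suppose $d_0<k$, so that $\sqrt L<2d_0$. For every $j\ge1$,
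$$\sqrt{\Lambda_{d_0}(K_W)}\le2j+\sqrt{\Lambda_j(K_W)}.$$
For $j\le d_0$ this is monotonicity, and for $j>d_0$ it follows from $\operatorname{tr}K_W\le L$. Also $\Lambda_{d_0}(K_W)/d_0\le2\sqrt{\Lambda_{d_0}(K_W)}$. Thus $\Psi(K_W,P_W)$ absorbs all terms from levels with $d_i<k$.

Whether or not $d_0<k$, the bound of Lemma 7 is therefore at most a constant times
$$\Psi(K_W,P_W)+\frac{\Lambda_k(K_W)}k+\sum_{d\in\{k,2k,4k,\dots,B\}}\frac dk\sqrt{\Lambda_d(K_W)}+\sqrt{\frac{|W|\Lambda_B(K_W)}B}.\tag{13}$$

**Aggregation.** Step 3 of Algorithm 1 preserves the total weight, which equals the number of copies. For a fixed copy, let $a_t=\ell_t'(\hat y_t)(\hat y_t-\bar y_t)$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\sum_{t\in W}\big(a_t-\tfrac\sigma4a_t^2\big)\le4\iota/\sigma.$$
By Assumption 2, the loss of TRACKS on $W$ exceeds that of the copy by at most $4\iota/\sigma$.

**Summing over windows.** Now let the comparators be arbitrary. Greedily divide the rounds into at most $1+P$ intervals of internal path length at most 1. Divide each interval into $O(\log T)$ windows. This gives a partition into $\tilde O(1+P)$ windows.

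Fix $j$, and let $\psi_1,\dots,\psi_j$ be leading eigenvectors of $\sum_{t\le T}\phi_t\phi_t^\top$, using fewer if the rank is smaller. Let $\bar\Lambda_W$ be the sum of squared distances of the features in $W$ from their span, and put
$$\bar N_W=\sum_{i\le j}\Big(\sum_{t\in W}\langle\psi_i,\phi_t\rangle^2\Big)^{1/2}.$$
Then $\sum_W\bar\Lambda_W=\Lambda_j(K)$, and Minkowski's inequality gives $\sum_W\bar N_W^2\le N_j(K)^2$.

By (F), $\Lambda_j(K_W)\le\bar\Lambda_W$ and $N_j(K_W)\le\bar N_W+\sqrt{j\bar\Lambda_W}$. Hence
$$\Psi(K_W,P_W)=O\Big(j+\sqrt{\bar\Lambda_W}+(P_W\bar N_W)^{2/3}\Big).$$
Hölder's inequality gives $\sum_W(P_W\bar N_W)^{2/3}\le(PN_j(K))^{2/3}$. Applying Cauchy–Schwarz to the middle term and minimizing over $j$, we obtain $\sum_W\Psi(K_W,P_W)\lesssim\Psi(K,P)$.

The same argument shows that $\sum_W\Lambda_d(K_W)\le\Lambda_d(K)$ for every $d$. By Cauchy–Schwarz, the other three terms of (13) sum to the other three terms of Theorem 1, up to logarithmic factors. ∎

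### C.2 Proof of Corollary 1

We have $\Lambda_d(K)\le Rd^{1-\beta}/(\beta-1)$ and $N_j(K)\le\sqrt R\,(1+\ln j)\max\{1,j^{1-\beta/2}\}$. Take $j=\lceil(R/(1+P))^{1/(1+\beta)}\rceil$. Then $R\le(1+P)j^{1+\beta}$, which gives
$$\Psi(K,P)\lesssim(1+P)j+R^{1/3}P^{2/3}\lesssim\mathcal R.$$
Since $k^2\ge B$ and $R\le T$, the second and third terms of Theorem 1 are $O(\sqrt{TR}\,B^{-\beta/2})$.

Consider the last term. If $\beta<3$ and $(1+P)B^2\le T$, it is $O(\sqrt{(1+P)R}\,B^{1-\beta/2})=O(\sqrt{TR}\,B^{-\beta/2})$.

If $\beta\ge3$ or $k=B$, it is $O(\sqrt{(1+P)Rk^{1-\beta}})$. This square root is at most $(1+P)j$ when $k\ge j$. When $k<j$, it is at most $(1+P)k+Rk^{-\beta}$. Both bounds are $O(\mathcal R)$. ∎

### C.3 Proof of Theorem 2

It suffices to force each term of $\mathcal R$ separately. We use random streams, and averaging then provides a fixed stream. Let $\mathbf e_i$ denote the standard basis vectors.

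**The first two terms.** Take integers $M,d\ge1$ with $Md\le T$, and take $\epsilon\in(0,1]$. Put
$$n=\lfloor T/(Md)\rfloor,\qquad a^2=Rd^{1-\beta}/T\le1,\qquad b=\min\{\epsilon a/\sqrt d,\ n^{-1/2}\}.$$
The stream has $M$ segments. In each segment, every instance $a\mathbf e_i$ with $i\le d$ appears $n$ times, with independent uniform labels in $\{-1,1\}$. Call these $n$ rounds a cell. Leftover rounds have instance and label zero. The $d$ nonzero eigenvalues of $K$ equal $Mna^2\le Rd^{-\beta}$.

On each cell, let the comparator predict $b$ times the sign of the cell's label sum. It is constant on segments and has norm at most $b\sqrt d/a\le\epsilon$. Its path length is at most $2\epsilon(M-1)$.

For labels $\pm1$ and $u\in[-1,1]$, the loss is $\frac12-\frac23y_tu+\frac16u^2$. The learner's expected loss is therefore at least $1/2$ in each round of a cell. A sum of $n$ random signs has expected absolute value at least $\sqrt{n/3}$. Each cell thus contributes expected regret at least $\frac23b\sqrt{n/3}-\frac16nb^2\ge b\sqrt n/5$. Using $Mdn\ge T/2$,
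$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac15\min\Big\{Md,\ \epsilon\sqrt{MRd^{1-\beta}/2}\Big\}.\tag{14}$$

For the first term, choose $\epsilon=1$, $M=1+\lfloor P/2\rfloor$ and $d=\lfloor(R/(1+P))^{1/(1+\beta)}\rfloor$. Then $Md^{1+\beta}\le R\le T$, and (14) is $\Omega(Md)$, as required.

For the second, we may assume $R^{1/3}P^{2/3}\ge1$, since otherwise the first term dominates. Choose $d=1$, $M=\lceil R^{1/3}P^{2/3}\rceil\le T$ and $\epsilon=P/(2M)\le1$. Then (14) is $\Omega(R^{1/3}P^{2/3})$.

**The budget term.** If $8B>T$, this term is at most $8^{\beta/2}R^{1-\beta/2}\le8^{\beta/2}R^{1/(1+\beta)}$ and is already covered. Otherwise put
$$d=8B,\qquad n=\lceil4T/d\rceil\le5T/d,\qquad a^2=Rd^{-\beta}/n\le1,\qquad b=a/\sqrt d.$$
In each round, choose a parity uniformly. Then choose $i\le d$ uniformly among the indices of that parity used fewer than $n$ times. Present $a\mathbf e_i$ with label $(-1)^ib$.

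At most $T/n\le2B$ indices are ever exhausted, so each parity always offers at least $2B$ choices. The matrix $K$ has at most $d$ nonzero eigenvalues, each at most $na^2=Rd^{-\beta}$. The fixed unit comparator $d^{-1/2}\sum_i(-1)^i\mathbf e_i$ has zero loss.

Condition on the past, including the learner's retained instances. For each label $\pm b$, with probability at least $1/4$ the new example has that label and is orthogonal to all retained instances. In all these cases the learner sees the same kernel values, so its prediction has the same conditional law.

Since $|\hat y-b|+|\hat y+b|\ge2b$, the learner's expected loss is at least $\frac13\cdot\frac14\cdot2b=b/6$. Summing over rounds,
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{Tb}6\ge\frac{\sqrt{TR}\,(8B)^{-\beta/2}}{6\sqrt5}.\qquad∎$$

## References

- D. Baby, H. Hasson and Y. Wang. Dynamic regret for strongly adaptive methods and optimality of online KRR. arXiv:2111.11550, 2021.
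- D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. COLT, 2021.
- A. S. Bedi, A. Koppel, K. Rajawat and B. M. Sadler. Nonstationary nonparametric online learning: Balancing dynamic regret and model parsimony. arXiv:1909.05442, 2019.
- A. Bhaskara, S. Lattanzi, S. Vassilvitskii and M. Zadimoghaddam. Residual based sampling for online low rank approximation. FOCS, 2019.
- D. Calandriello, A. Lazaric and M. Valko. Efficient second-order online kernel learning with adaptive embedding. NIPS, 2017a.
- D. Calandriello, A. Lazaric and M. Valko. Second-order kernel online convex optimization with adaptive sketching. ICML, 2017b.
- M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. APPROX/RANDOM, 2016.
- A. Cutkosky. Combining online learning guarantees. COLT, 2019.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML, 2020.
- A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
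- O. Dekel, S. Shalev-Shwartz and Y. Singer. The Forgetron: A kernel-based perceptron on a fixed budget. NIPS, 2005.
- A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. Theory of Computing, 2006.
- M. B. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
- B. Hassibi, A. H. Sayed and T. Kailath. *Indefinite-Quadratic Estimation and Control.* SIAM, 1999.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. ICML, 2009.
- R. Jézéquel, P. Gaillard and A. Rudi. Efficient online learning with kernels for adversarial large scale problems. NeurIPS, 2019.
- J. Li and S. Liao. Nearly optimal algorithms with sublinear computational complexity for online kernel regression. ICML, 2023.
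- Y. Li, W. Wu, H. Zhang, Q. Wang, C. Zhang, C. Zheng, C. Fang, H. Li and Z. Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
- A. Raj, P. Gaillard and C. Saad. Non-stationary online regression. arXiv:2011.06957, 2020.
- D. B. Rokhlin and G. A. Karapetyants. Dynamic regret for online regression in RKHS via discounted VAW and subspace approximation. arXiv:2604.25021, 2026.
- J. A. Tropp. Freedman's inequality for matrix martingales. Electronic Communications in Probability, 2011.
- D. Wen, X. Zhang, Z. Wei, C. Hou, S. Li and W. Zhang. Fast second-order online kernel learning through incremental matrix sketching and decomposition. arXiv:2410.11188, 2024.
- A. S. Willsky and H. L. Jones. A generalized likelihood ratio approach to the detection and estimation of jumps in linear systems. IEEE Transactions on Automatic Control, 1976.
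- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
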